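# Weakening Strong Preferences Can Make Preference Models Exponentially Sensitive

Claude

*Autonomous unpublished manuscript*

## Abstract

Value alignment relies on preference models to predict comparisons that were never observed. Xu and Kankanhalli showed that these predictions become sensitive when some preferences are dominant, with probabilities near 0 or 1, and suggested weakening such preferences to gain robustness. We ask whether a model fitted to weakened data is in fact robust. If all observed odds are at most $\rho>1$, we prove that the worst-case sensitivity of the Bradley-Terry maximum-likelihood fit on $N$ options has order $\rho^{N/2}$, and is asymptotic to $\frac18\rho^{(N-1)/2}$ for odd $N$. On a given comparison graph, $N$ is replaced by the length of the longest cycle through the perturbed pair. This rate is reached by clipping one probability in an exact Bradley-Terry dataset whose sensitivity was bounded. For the Thurstone model the worst case is linear in $N$. For Plackett-Luce rankings of three or more options it is exponentially larger than for pairs. Finally, we show that exactly one convex calibrated loss keeps the three-option sensitivity formula as an upper bound on every dataset.

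## 1 Introduction

Aligning an AI system with human values usually begins with human comparisons of its outputs. A preference model turns these comparisons into scores, which guide training explicitly (Ouyang et al., 2022) or implicitly (Rafailov et al., 2023). Few of the possible comparisons are ever collected, so it matters how strongly the predictions for unseen pairs depend on the observed ones.

Xu and Kankanhalli (2025) studied this dependence for three options. In the Bradley-Terry model (Bradley and Terry, 1952), $p_{ik}$ and $p_{kj}$ determine $p_{ij}$, and
$$\frac{\partial p_{ij}}{\partial p_{ik}}=\frac{p_{ij}(1-p_{ij})}{p_{ik}(1-p_{ik})}. \tag{1}$$
This is large only when $p_{ik}$ is dominant. They infer a trade-off: one can tolerate the sensitivity, or weaken the dominant preferences. Indeed, (1) is at most $1/(4\epsilon(1-\epsilon))$ when $p_{ik}\in[\epsilon,1-\epsilon]$.

Clipping and label smoothing (Mitchell, 2023) weaken the preferences in the *data*. If the comparisons form cycles, the weakened data generally agree with no score vector, and the fit must compromise among them. This leads to our question: *if a dataset contains no dominant preference, how sensitive can the fitted model be?* Section 2.1 gives the definitions. Section 2.2 reduces the question to cycles for a general pairwise model. Section 2.3 finds the sharp Bradley-Terry rate, and Section 2.4 treats longer rankings.

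We make three contributions. First, we determine the worst-case sensitivity on every comparison graph up to a constant factor. It is exponential in a cycle length for Bradley-Terry and linear in that length for Thurstone. Second, we show that longer rankings increase the exponential rate, which stays positive even when every observed pair is split 50–50. Third, we characterize the training loss under which weakening gives exactly the protection that (1) suggests.

## 2 Analysis of Fitted Preference Models

### 2.1 Definitions

There are $N$ options with scores $s_1,\dots,s_N$. A pairwise model prefers $i$ to $j$ with probability $g(s_i-s_j)$.

**Assumption 1.** (Link.) The function $g:\mathbb R\to(0,1)$ is onto and $C^2$, its derivative is positive and bounded, and $g(-x)=1-g(x)$.

**Definition 1.** (Weak dataset.) A dataset $\mathcal D$ is a connected simple graph on the options, with a weight $w_{ab}>0$ and a probability $p_{ab}=1-p_{ba}\in(0,1)$ on each edge. It is *$\epsilon$-weak* if all its probabilities lie in $[\epsilon,1-\epsilon]$.

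The weight records how often a pair is compared. Until Section 2.4 we fix $0<\epsilon<1/2$. We write
$$\rho=(1-\epsilon)/\epsilon,\qquad L=g^{-1}(1-\epsilon).$$

Training charges a loss $\phi(s_{\rm winner}-s_{\rm loser})$ for each comparison. A pair with probability $p$ and score difference $x$ therefore costs $\ell_p(x)=p\phi(x)+(1-p)\phi(-x)$.

**Assumption 2.** (Convex calibrated loss.) The loss $\phi$ is $C^2$. For every $p\in(0,1)$, we have $\ell_p''>0$ and $\ell_p'(g^{-1}(p))=0$.

Maximum likelihood, $\phi=-\ln g$, satisfies this for the Bradley-Terry link $\sigma(x)=1/(1+\mathrm e^{-x})$ and for the Gaussian link of Thurstone (1927).

The *fit* $\hat s$ minimizes $\sum w_{ab}\ell_{p_{ab}}(s_a-s_b)$, summed over the edges, and predicts $\hat p_{ij}=g(\hat s_i-\hat s_j)$. Each $\ell_p$ is coercive with positive second derivative. Hence the fit exists, is unique up to a common shift, and is $C^1$ in the data.

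**Definition 2.** (Sensitivity.) For an edge $e$, let
$$S(\mathcal D,e)=\max_{i,j}\left|\partial\hat p_{ij}/\partial p_e\right|.$$
For a connected graph $G$, let $S_\epsilon(G,e)$ be the supremum of $S(\mathcal D,e)$ over $\epsilon$-weak datasets on connected spanning subgraphs of $G$ that contain $e$.

In the terminology of Xu and Kankanhalli, $S(\mathcal D,e)>M$ means that some prediction is $M$-sensitive to $p_e$.

**Definition 3.** (Cycle length.) Let $c=c(G,e)$ be the length of the longest simple cycle of $G$ through $e$, with $c=2$ if there is none. For the complete graph, $c=N$.

### 2.2 Analysis of a General Pairwise Model

The derivative $\ell_p'(x)$ is affine in $p$ and vanishes at $p=g(x)$. Thus
$$\ell_p'(x)=\kappa(x)\,(g(x)-p),\qquad \kappa(x)=-\phi'(x)-\phi'(-x).$$
The function $\kappa$ is even. It is positive because $\ell_p''(x)=\kappa(x)g'(x)$ at $p=g(x)$. Define
$$B(x,p)=\frac{\ell_p''(x)}{\kappa(x)}=g'(x)+\frac{\kappa'(x)}{\kappa(x)}(g(x)-p),\qquad R(x,p)=\frac{p-g(x)}{B(x,p)}. \tag{2}$$
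Note that $B>0$ and $B(-x,1-p)=B(x,p)$.

For an oriented edge $f=(i,k)$, write $x_f=\hat s_i-\hat s_k$ and $p_f=p_{ik}$. Fix $e=(a,b)$, and put $v=\partial\hat s/\partial p_e$ and $\Lambda=v_a-v_b$. We begin with the electrical description of $v$.

**Lemma 1.** Give each edge the conductance $\gamma_f=w_f\ell_{p_f}''(x_f)$, and let
$$C=\min\Big\{\sum_{f=(i,k)}\gamma_f(u_i-u_k)^2:\ u_a-u_b=1\Big\}$$
be the effective conductance between $a$ and $b$. Then
$$\Lambda=\frac{w_e\kappa(x_e)}{C}\le\frac1{B(x_e,p_e)},\qquad \left|\frac{\partial\hat p_{ij}}{\partial p_e}\right|\le g'(\hat s_i-\hat s_j)\,\Lambda .$$

*Proof.* Stationarity at $i$ reads $\sum_kw_{ik}\ell'_{p_{ik}}(\hat s_i-\hat s_k)=0$. Differentiating in $p_e$ gives
$$\sum_k\gamma_{ik}(v_i-v_k)=w_e\kappa(x_e)(\mathbf 1_{i=a}-\mathbf 1_{i=b}).$$
So $v$ is the potential of a current $w_e\kappa(x_e)$ from $a$ to $b$, which gives the formula for $\Lambda$. The first inequality follows from $C\ge\gamma_e$. The second follows from the chain rule and the maximum principle $v_b\le v_i\le v_a$. ∎

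The next lemma is the main tool. The residuals of the fit form a circulation, and decomposing it shows that cycles are the worst case.

**Lemma 2.** (Reduction to cycles.)

(a) Orient every edge so that $p_f\ge g(x_f)$, and suppose $p_e>g(x_e)$. Then there is a directed simple cycle $Z$ through $e$, with $p_f>g(x_f)$ on all its edges, such that
$$\frac1\Lambda\ \ge\ B(x_e,p_e)+\frac{p_e-g(x_e)}{R_Z},\qquad R_Z=\sum_{f\in Z\setminus e}R(x_f,p_f). \tag{3}$$

(b) Conversely, assign pairs $(x_f,p_f)$ to the edges of a directed cycle $Z$, with $\sum x_f=0$ and $p_f>g(x_f)$. With the weights $w_f=1/[\kappa(x_f)(p_f-g(x_f))]$, the fitted differences are the $x_f$, and (3) is an equality. Along the path $Z\setminus e$, the increments of $v$ are proportional to $R(x_f,p_f)$.

*Proof.* (a) Let $r_f=w_f\kappa(x_f)(p_f-g(x_f))\ge0$. Stationarity says that the inflow and outflow of $r$ agree at every option. Hence $r=\sum_Zt_Z\mathbf 1_Z$ for some directed simple cycles $Z$ and numbers $t_Z>0$. Whenever $r_f>0$, we have $\gamma_f=r_f/R(x_f,p_f)$. If $u_a-u_b=1$, the Cauchy–Schwarz inequality on each path $Z\setminus e$ gives
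$$\sum_{f=(i,k)\ne e}\gamma_f(u_i-u_k)^2\ \ge\ \sum_{Z\ni e}t_Z\sum_{f=(i,k)\in Z\setminus e}\frac{(u_i-u_k)^2}{R(x_f,p_f)}\ \ge\ \sum_{Z\ni e}\frac{t_Z}{R_Z}\ \ge\ \frac{r_e}{\max_{Z\ni e}R_Z}.$$
Adding $\gamma_e$, minimizing over $u$ and dividing by $w_e\kappa(x_e)$ yields (3).

(b) Here $r_f=1$ on every edge, so stationarity holds, and edge $f$ has resistance $R(x_f,p_f)$. The claims follow from the series and parallel laws. ∎

A cycle dataset extends to any connected graph containing the cycle: attach the other options by a forest with probabilities $1/2$. These edges are fitted exactly and do not affect the cycle. It therefore suffices to prove lower bounds on cycles.

**Theorem 1.** Let $H(t)=\max\{1/B(x,p):|x|\le t,\ \epsilon\le p\le1-\epsilon\}$. For every $G$ and $e$,
$$\frac14\Big(\min_{|x|\le L}g'(x)\Big)\,H\Big(\frac{(c-2)L}2\Big)\ \le\ S_\epsilon(G,e)\ \le\ \|g'\|_\infty\,H\big((c-1)L\big).$$

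*Proof.* If $p_e=g(x_e)$, then $|x_e|\le L$. Otherwise, the differences on the cycle of Lemma 2(a) are all less than $L$ and sum to zero. In both cases $|x_e|\le(c-1)L$, and Lemma 1 gives the upper bound.

For $c=2$, the lower bound is at most $1/4$, since $H(0)=1/g'(0)$. It holds because $\partial\hat p_e/\partial p_e=1$ on a tree.

Now let $n=c-2\ge1$. Take $|x|<nL/2$ and $p\in[\epsilon,1-\epsilon]$ with $p>g(x)$. Label a longest cycle $a,0,1,\dots,n$, where $e=(a,0)$. Assign $(x,p)$ to the edges $(a,0)$ and $(n,a)$, and $(-2x/n,1-\epsilon)$ to the other $n$ edges. Lemma 2(b) applies. Since $R_Z\ge R(x,p)$, it gives $\Lambda\ge1/(2B(x,p))$.

Let $j=\lfloor n/2\rfloor$. Then $|\hat s_a-\hat s_j|\le L/2$. The directed path from $j$ to $a$ carries at least half of $R_Z$, so $v_a-v_j\ge\Lambda/2$. Therefore
$$S_\epsilon(G,e)\ge\frac{\min_{|y|\le L}g'(y)}{4B(x,p)}.$$
The symmetry and continuity of $B$ extend this to all $(x,p)$ in the definition of $H(nL/2)$. ∎

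**Corollary 1.**

(a) For Thurstone maximum likelihood, $S_\epsilon(G,e)=\Theta_\epsilon(c)$.

(b) For any link and loss, $S_\epsilon(G,e)$ is bounded over all graphs if and only if $H$ is bounded. In that case $|\phi'(-x)|$ grows at least exponentially as $x\to\infty$.

*Proof.* (a) Let $h=g'/g$. Then $\kappa(x)=h(x)+h(-x)=\Theta(1+|x|)$. Also, $\phi''(x)=h(x)(x+h(x))$ lies in $(0,1)$ and tends to 1 as $x\to-\infty$. These are standard facts about the Mills ratio (Sampford, 1953). Hence $\ell_p''=\Theta_\epsilon(1)$ for $p\in[\epsilon,1-\epsilon]$, and $H(t)=\Theta_\epsilon(1+t)$.

(b) The equivalence follows from Theorem 1. If $B(x,1-\epsilon)\ge b_0>0$ and $g(x)\ge1-\epsilon/2$, then (2) gives $\kappa'/\kappa\ge(b_0-2g')/\epsilon$. Integrate this, and use $|\phi'(-x)|=\kappa(x)g(x)$. ∎

**Which losses obey the three-option formula?** Put $J=g'\circ g^{-1}$. On a path of three options, every loss gives $\partial\hat p_{ij}/\partial p_{ik}=J(\hat p_{ij})/J(p_{ik})$. This is the general form of (1).

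**Theorem 2.** There is a loss satisfying
$$\left|\frac{\partial\hat p_{ij}}{\partial p_e}\right|\le\frac{J(\hat p_{ij})}{J(p_e)}\qquad\text{for all datasets and all }e,i,j \tag{4}$$
if and only if $g'$ is log-concave. Up to a positive factor and an additive constant, that loss is unique and is given by $\phi'=-(1-g)/g'$. For the Bradley-Terry link it is
$$\phi^*(x)=\mathrm e^{-x}-x .$$

*Proof.* We first show that (4) is equivalent to
$$B(x,p)\ge J(p)\qquad\text{for all }x\in\mathbb R,\ p\in(0,1). \tag{5}$$
By Lemma 1, (5) implies (4). Conversely, fix $p>g(x)$. Apply Lemma 2(b) with $(x,p)$ on $e$ and $(-x/n,2/3)$ on $n$ further edges, for large $n$. As $n\to\infty$ we have $R_Z\to\infty$, so $\Lambda\to1/B(x,p)$. Taking $(i,j)=e$ in (4) gives $\Lambda\le1/J(p)$. This proves (5) for $p>g(x)$, and symmetry and continuity give the other cases.

By (2), $p\mapsto B(x,p)$ is affine and agrees with $J$ at $p=g(x)$. Under (5) it must be the tangent to $J$ at that point. Comparing slopes gives
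$$-\kappa'(x)/\kappa(x)=J'(g(x))=g''(x)/g'(x).$$
Thus $\kappa$ is a positive multiple of $1/g'$, which determines $\phi'=\kappa(g-1)$. Moreover, $J$ lies below all its tangents and is therefore concave. Equivalently, $g''/g'$ is nonincreasing, so $g'$ is log-concave.

Conversely, let $g'$ be log-concave and set $\phi'=-(1-g)/g'$. Then $\ell_p'=(g-p)/g'$, and $B(x,\cdot)$ is a tangent to the concave function $J$. This gives (5). It also gives $\ell_p''=\kappa B>0$, so Assumption 2 holds. ∎

### 2.3 Analysis of the Bradley-Terry Model

For Bradley-Terry maximum likelihood, $\kappa=1$, $B(x,p)=\sigma'(x)$ and $L=\ln\rho$. Theorem 1 places the worst case between the orders $\rho^{c/2}$ and $\rho^c$. Inequality (3) closes this gap.

**Theorem 3.** For Bradley-Terry maximum likelihood, $S_\epsilon(G,e)=\Theta_\epsilon(\rho^{c/2})$. More precisely, as $c\to\infty$, uniformly in $G$,
$$\frac{\theta-o(1)}8\,\rho^{(c-1)/2}\ \le\ S_\epsilon(G,e)\ \le\ \frac{1+o(1)}8\,\rho^{(c-1)/2},$$
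where $\theta=1$ for odd $c$ and $\theta=2\sqrt{\epsilon(1-\epsilon)}$ for even $c$.

The lower bound is attained at an unobserved pair, by a dataset whose weights are within a factor $O_\epsilon(c^2)$ of each other. That dataset arises by clipping one probability of an exact Bradley-Terry dataset $\mathcal D_0$ to $[\epsilon,1-\epsilon]$. Before clipping,
$$\max_fS(\mathcal D_0,f)\le\frac{1+o(1)}{4\epsilon^2}.$$

*Proof sketch.* Suppose $x_e=-z$ with $z$ large. The first term of (3) is about $\mathrm e^{-z}$. The other differences on the cycle are less than $L$ and sum to $z$, which limits $R_Z$ to about $\epsilon\,\mathrm e^{(c-1)L-z}$. The two terms of (3) balance at $z=(c-1)L/2$. For the lower bound, compare equally spaced options with their neighbours, compare the first with the last, and clip that last comparison. Appendix A.1 gives the full proof.

**Does the effect require unequal weights?** It does not, however close $\epsilon$ is to $1/2$. It also produces large finite changes.

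**Proposition 1.** Fix an integer $k>2/(\rho-1)$, and put $\lambda=(k\rho-1)/(k+1)>1$. Join two options $a$ and $b$ by $k$ internally disjoint chains of $2m$ edges each, and by one more path $a,i,b$. Give every edge weight 1 and probability $1-\epsilon$ in the direction from $a$ to $b$. Let $j$ be the midpoint of a chain.

Then $\hat p_{ij}=1/2$ and $|\partial\hat p_{ij}/\partial p_{ai}|>\lambda^m/8$. If $p_{ai}$ is lowered by $\delta\in(0,1-2\epsilon]$, then $\hat p_{ij}/\hat p_{ji}>\delta\lambda^m$.

*Proof.* Stationarity inside a chain makes its fitted differences equal. The chains share their endpoints, so they all have the same difference $x$. Stationarity at $i$ and at $b$ gives
$$\hat p_{ia}-\hat p_{bi}=\delta,\qquad k\sigma(-x)+\hat p_{bi}=(k+1)\epsilon .$$
The second equation implies $\mathrm e^x>\lambda$. For $\delta=0$, the first places $\hat s_i$ at the midpoint $\hat s_j=(\hat s_a+\hat s_b)/2$. Differentiating it there gives
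$$\frac{\mathrm d\hat p_{ij}}{\mathrm d\delta}=\frac1{8\sigma'(mx)}>\frac{\lambda^m}8 .$$
For $\delta>0$, we have $\hat p_{ij}/\hat p_{ji}=\mathrm e^{mx}\,\hat p_{ia}/\hat p_{ai}>\lambda^m\delta$. ∎

The mechanism is visible here. Weak preferences accumulate along the chains and drive $a$ and $b$ far apart. Option $i$ is pulled up and down by almost constant, almost equal gradients, so a tiny imbalance moves it a long way. The fit contains dominant preferences although the data contain none.

### 2.4 Extension to the $K$-tuple Plackett-Luce Model

A $K$-tuple dataset is a connected family of $K$-element sets of options. Each set carries a positive weight and a distribution over its rankings. We call the dataset $\epsilon$-weak if every pairwise marginal of every distribution lies in $[\epsilon,1-\epsilon]$. We now also allow $\epsilon=1/2$.

The Plackett-Luce model (Luce, 1959; Plackett, 1975) gives a ranking $\omega$ the probability
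$$\prod_{u=1}^{K-1}\frac{\mathrm e^{s_{\omega_u}}}{\mathrm e^{s_{\omega_u}}+\dots+\mathrm e^{s_{\omega_K}}}.$$
We fit it by maximum likelihood and predict $\hat p_{ij}=\sigma(\hat s_i-\hat s_j)$.

To perturb the data, we move mass $t$ from one ranking to the ranking with its last two entries exchanged. This changes one pairwise marginal by $t$ and leaves the others fixed. Let $S^{(K)}_\epsilon(N)$ be the supremum of $|\mathrm d\hat p_{ij}/\mathrm dt|$ at $t=0$ over all weak datasets on $N$ options, all such perturbations and all pairs $i,j$.

For $K=2$ this is Definition 2 on the complete graph. It has order $\rho^{N/2}$ if $\epsilon<1/2$. If $\epsilon=1/2$, it is at most 1 by Lemma 1, since all fitted scores are equal.

**Theorem 4.** Let $K\ge3$ and $0<\epsilon\le1/2$. Put $\pi_r(z)=1/(1+z+\dots+z^r)$, and let $\rho_K$ be the unique positive root of
$$\rho\sum_{r=1}^{K-1}\pi_r(z)+\pi_{K-1}(z)=1. \tag{6}$$
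Then $\rho_K>\rho$, and for all sufficiently large $N$,
$$S^{(K)}_\epsilon(N)\ \ge\ \frac{\rho_K^{\lfloor N/2\rfloor-K}}{8K^2}.$$
In particular, $S^{(K)}_\epsilon(N)/S^{(2)}_\epsilon(N)$ grows exponentially in $N$.

*Proof sketch.* An option ranked last loses at $K-1$ stages of the likelihood, while an option ranked first wins only once. Mixing a ranking with its reverse therefore sustains score gaps of $\ln\rho_K>\ln\rho$. We build a chain with these gaps and suspend one more option halfway along it. Appendix A.2 gives the full proof.

For $K=3$ and $\epsilon=1/2$, equation (6) becomes $z^3+z^2-z-2=0$, so $\rho_3\approx1.2056$. Triples can thus be exponentially sensitive when every observed pair is exactly tied.

## 3 Implications

### 3.1 Weakening preferences needs a matching loss

By Corollary 1(b), no convex calibrated loss with a bounded gradient has bounded sensitivity over all weak datasets. This includes the logistic loss. Under $\phi^*$, by contrast, Theorem 2 gives
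$$S(\mathcal D,e)\le\frac1{4\epsilon(1-\epsilon)}$$
for every $\epsilon$-weak dataset, whatever its size, graph and weights. The constant is optimal. Any Bradley-Terry fitting rule that reproduces consistent data attains it on the three-option path with $p_{ik}=1-\epsilon$ and $p_{kj}=\epsilon$.

With the logistic loss, checking a comparison graph in advance is hard. Subdividing every edge of an $n$-vertex graph into $n$ edges multiplies its cycle lengths by $n$. By Theorem 3, estimating $S_\epsilon(G,e)$ within a polynomial factor on the subdivided graph decides whether the original graph has a Hamiltonian cycle through a given edge. This estimation problem is therefore NP-hard.

### 3.2 Longer tuples can reduce robustness

Xu and Kankanhalli find smaller sensitive areas for longer tuples when the probabilities follow the model exactly. Theorem 4 shows that the comparison reverses for worst-case fits to data with weak pairwise marginals.

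Rankings can still be used with bounded sensitivity: break them into pairs, pool each pair across tuples, and train with $\phi^*$. Pooled probabilities are weighted averages, so they stay weak and move by at most $t$. The bound $1/(4\epsilon(1-\epsilon))$ then holds for every $K$.

## 4 A Worked Example

Take 21 options in a chain from $a$ to $b$, each preferred to the next with probability $0.9$. Add an option $i$ that is preferred to $b$ with probability $0.9$, and also compare $a$ with $i$. Give all 22 pairs equal weight, and let $j$ be the middle of the chain.

In the exact Bradley-Terry dataset, the odds of $a$ over $i$ are $9^{19}$. The other 21 edges each have resistance $1/0.09$, so Lemma 1 bounds every sensitivity by $21/0.36<59$. Clipping $p_{ai}$ to $0.9$ produces the dataset of Proposition 1 with $k=1$, $m=10$ and $\lambda=4$.

| Data | Loss | Proved bound on the largest sensitivity |
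|---|---|---|
| Exact, with one dominant preference | logistic | less than 59 |
| Clipped to $[0.1,0.9]$ | logistic | more than 131,072 |
| Clipped to $[0.1,0.9]$ | $\phi^*$ | less than 2.8 |

Now change the clipped value from $0.9$ to $0.8999$. Under the logistic loss, $\hat p_{ij}$ moves from $0.5$ to more than $0.99$. Under $\phi^*$, no prediction moves by more than $0.0003$. The clipped dataset is also what label smoothing produces from noiseless, transitive labels.

## 5 Related Works

Xu and Kankanhalli (2025) introduced the sensitivity notion and the trade-off examined here. Huang et al. (2025) show empirically that dropping very few votes can change Bradley-Terry leaderboards. Fageot et al. (2024) prove Lipschitz bounds under a Gaussian prior, with a constant that diverges as the prior is removed. Xing (2026) studies what a Bradley-Terry fit recovers when the data violate its cycle constraints. Estimation error on general graphs, for data generated by the model, is analysed by Hendrickx et al. (2019), Bong and Rinaldo (2022), Han et al. (2026) and Yang and Ma (2026). We know of no earlier determination of worst-case sensitivity under a bound on the observed probabilities alone.

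The electrical viewpoint of Lemma 1 is familiar from that estimation literature. The network facts and the decomposition of circulations are classical (Doyle and Snell, 1984; Ford and Fulkerson, 1962). The factorization of $\ell_p'$ is the usual representation of a proper scoring rule (Savage, 1971).

The loss $\phi^*$ is also known. It belongs to the Beta family of Buja et al. (2005), and Zhao (2019) uses it for covariate balancing in causal inference. Our contribution is its characterization by (4). Least squares on observed log-odds (Jiang et al., 2011) satisfies the Bradley-Terry case of (4) as well, but it needs aggregated probabilities and is not a sum of losses on individual comparisons.

## 6 Conclusion

Removing dominant preferences from the data does not remove them from the fitted model. For Bradley-Terry maximum likelihood, the remaining worst-case sensitivity is exponential in the longest cycle through the perturbed pair, and clipping alone can create it. Longer rankings raise the exponential rate. The three-option bound extends to all datasets under exactly one convex calibrated loss.

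**Limitations.** The results are worst-case statements about unregularized fits with one free score per option. They do not show how often the effect occurs in neural reward models. In Theorem 3, the leading constant is determined only for odd $c$. Theorem 4 uses very unequal weights and gives only a lower bound, so the exact exponential rate for $K\ge3$ remains open. Finally, $\phi^*$ is unbounded below on unsmoothed unanimous labels, and it may be less statistically efficient than maximum likelihood when the model is correct.

## A Proofs

### A.1 Full Proof of Theorem 3

For the logistic loss, $R(x,p)=p(1+\mathrm e^{-x})-(1-p)(1+\mathrm e^x)$. This increases with $p$, and
$$R(L-y,1-\epsilon)=\epsilon(\mathrm e^y-1)+(1-\epsilon)(1-\mathrm e^{-y}). \tag{7}$$
Theorem 1 covers bounded $c$, so we let $c\to\infty$. Put $D=(c-1)L$. Implied constants depend only on $\epsilon$.

**Upper bound.** Since $\sigma'\le1/4$, it suffices to prove $\Lambda\le(\frac12+o(1))\mathrm e^{D/2}$. If $|x_e|\le D/3$, Lemma 1 gives $\Lambda\le\mathrm e^{D/3}+3$, which is enough.

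Otherwise $|x_e|>L$, so Lemma 2(a) applies. In its orientation, $x_e=-z$ with $z>D/3$. For $f\in Z\setminus e$, put $y_f=L-x_f>0$. The differences around $Z$ sum to zero, so $\sum y_f\le D-z$. By (7) and the inequality $\sum(\mathrm e^{y_f}-1)\le\mathrm e^{\sum y_f}-1$,
$$R_Z\le\epsilon\,\mathrm e^{D-z}+D .$$
Also, $p_e-\sigma(x_e)\ge\epsilon-\mathrm e^{-D/3}$. Hence (3) gives
$$\frac1\Lambda\ge(1-o(1))\left(\frac1{\mathrm e^z+3}+\frac1{\mathrm e^{D-z}+D/\epsilon}\right).$$
The function $UV/(U+V)$ is at most $\sqrt{UV}/2$, and its partial derivatives lie in $(0,1)$. Therefore
$$\Lambda\le(1+o(1))\left(\tfrac12\mathrm e^{D/2}+3+D/\epsilon\right)=\left(\tfrac12+o(1)\right)\mathrm e^{D/2}.$$

**Lower bound.** Label a longest cycle $1,\dots,c$, with $e=(c,1)$. Put $m=\lfloor c/2\rfloor$ and $\xi=L-c^{-2}$. For large $c$, Lemma 2(b) applies to the following assignment.

| Edge $f$ | $x_f$ | $p_f$ | $1/w_f=p_f-\sigma(x_f)$ |
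|---|---|---|---|
| $(k,k+1)$, $1\le k\le c-2$ | $\xi$ | $1-\epsilon$ | $\Theta(c^{-2})$ |
| $(c-1,c)$ | $-(c-2-m)\xi$ | $1-\epsilon$ | $1-\epsilon-o(1)$ |
| $(c,1)$ | $-m\xi$ | $\epsilon$ | $\epsilon-o(1)$ |

By (7), the edges in the first row contribute $O(1/c)$ to $R_Z$ in total. The edge $(c-1,c)$ contributes $(1+o(1))\epsilon\rho^{c-1-m}$. Equality in (3) gives
$$\frac1\Lambda=(1+o(1))\left(\rho^{-m}+\rho^{-(c-1-m)}\right)=\frac{2+o(1)}{\theta}\,\rho^{-(c-1)/2}.$$
Options $c$ and $m+1$ are not compared in this dataset, and their fitted scores are equal. The directed path from $m+1$ to $c$ carries a fraction $1-o(1)$ of $R_Z$. Thus $\partial\hat p_{c,m+1}/\partial p_e=(1-o(1))\Lambda/4$, as required.

**Before clipping.** Keep the weights, and define $\mathcal D_0$ by replacing $p_{c1}$ with $\sigma(-(c-1)L)$. The scores $s_k=-kL$ fit the cycle exactly, and clipping $\mathcal D_0$ returns the dataset above.

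For a perturbed edge other than $e$, Lemma 1 gives $\Lambda\le1/(\epsilon(1-\epsilon))\le1/\epsilon^2$. For $e$ itself, the effective resistance is at most that of the remaining path, so
$$\Lambda\le w_e\sum_{f\in Z\setminus e}\frac1{w_f\,\epsilon(1-\epsilon)}=\frac{1+o(1)}{\epsilon^2}.$$
Multiplying by $1/4$ completes the proof. ∎

### A.2 Full Proof of Theorem 4

Normalize $s_1=0$. The expected negative log-likelihood of a weak tuple is at least $\epsilon|s_i-s_k|$ for any two of its members. Its Hessian is positive definite on that tuple modulo constants. So the fit exists and is unique and nondegenerate.

**Step 1: the root.** The left side of (6) decreases strictly from a value above 1 to 0, so the root is unique. Let $F_K$ be the value of the left side at $z=\rho$. Then $F_2=1$, and
$$F_{K+1}-F_K=(\rho+1)\pi_K(\rho)-\pi_{K-1}(\rho)>0 .$$
The inequality holds because $1/\pi_K(\rho)=1+\rho/\pi_{K-1}(\rho)$ and $\pi_{K-1}(\rho)<1$. Hence $F_K>1$, and so $\rho_K>\rho\ge1$, for $K\ge3$.

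**Step 2: adding an option with small weight.** Let $\mathcal L(s)$ be the negative log-likelihood of a weak dataset, with fit $\hat s$. Let $\mathcal M(s,y,t)$ be the weighted negative log-likelihood of some new weak tuples. Each contains one new option, with score $y$, and $t$ is the perturbation parameter. For $\tau>0$, stationarity of $\mathcal L+\tau\mathcal M$ is equivalent to
$$\nabla\mathcal L+\tau\nabla_s\mathcal M=0,\qquad\partial_y\mathcal M=0 .$$
At $\tau=t=0$, this system has the solution $(\hat s,y(\hat s))$, where $y(s)$ minimizes $\mathcal M(s,\cdot,0)$ and is continuous in $s$. The Jacobian there is block triangular with invertible diagonal blocks. By the implicit function theorem, as $\tau\downarrow0$ the fit tends to $(\hat s,y(\hat s))$, and its derivative in $t$ tends to
$$\left(0,\ -\partial_{yt}\mathcal M/\partial_{yy}\mathcal M\right). \tag{8}$$

**Step 3: building a chain.** Put $s_k^*=-\max(k-K,0)\ln\rho_K$. We claim that, for each $n\ge K$, there are weak datasets on $1,\dots,n$ whose fits are arbitrarily close to $(s_1^*,\dots,s_n^*)$. For $n=K$, use one tuple with the uniform distribution.

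For $n>K$, consider the tuple $\{n-K+1,\dots,n\}$ at the scores $s^*$. Define the *force* of a ranking distribution as the derivative of its expected log-likelihood with respect to $s_n$. Let
$$q_r=\frac{\mathrm e^{s_n^*}}{\mathrm e^{s_n^*}+\dots+\mathrm e^{s^*_{n-r}}}.$$
Consecutive gaps are at most $\ln\rho_K$, so $q_r\ge\pi_r(\rho_K)$.

The ranking $(n-K+1,\dots,n)$ has force $-\sum_{r=1}^{K-1}q_r$, and its reverse has force $1-q_{K-1}$. Giving them the probabilities $1-\epsilon$ and $\epsilon$ produces a weak distribution. By (6), its force is
$$\epsilon\Big(1-q_{K-1}-\rho\sum_{r=1}^{K-1}q_r\Big)\le0 .$$

The uniform distribution is also weak. Let $A_u$ be the set of options remaining at stage $u$. The force of the uniform distribution is
$$\sum_{u=1}^{K-1}\mathbb E\left[\mathbf 1_{n\in A_u}\left(\frac1{|A_u|}-\frac{\mathrm e^{s_n}}{\sum_{k\in A_u}\mathrm e^{s_k}}\right)\right]. \tag{9}$$
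At $s^*$ this is positive, because $n$ has strictly the lowest score.

Some mixture of these two distributions therefore has force zero. It is weak and satisfies $y(s_1^*,\dots,s^*_{n-1})=s_n^*$. Step 2 and the continuity of $y$ complete the induction.

**Step 4: suspending the last option.** Apply Step 3 to the options $1,\dots,N-1$. Add the two tuples
$$T_+=\{1,\dots,K-1,N\},\qquad T_-=\{N-K+1,\dots,N\},$$
each with the uniform distribution. Put $j=\lfloor N/2\rfloor$ and $d=(j-K)\ln\rho_K$, and evaluate at the scores $s^*$ with $y=s_j^*$ for option $N$. The other members of $T_+$ lie at least $d$ above $y$, and those of $T_-$ lie at least $d$ below it.

By (9), their forces on option $N$ tend to $(K-1)/K$ and $-(K-1)/2$ as $N\to\infty$. Give $T_+$ weight 1, and give $T_-$ the weight that makes the forces cancel. This weight is $2/K+o(1)$, so it is at most 1 for large $N$. With this choice, $y=s_j^*$ minimizes $\mathcal M$.

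Each stage at which option $N$ remains contributes $q(1-q)$ to the second derivative in $y$, where $q$ is its choice probability. Here $q(1-q)\le K\mathrm e^{-d}$. Consequently,
$$\partial_{yy}\mathcal M\le2K^2\mathrm e^{-d}.$$

In $T_+$, move mass $t$ from a ranking ending in $(1,N)$ to the same ranking ending in $(N,1)$. This adds $-t(y-s_1)$ to $\mathcal M$, so $\partial_{yt}\mathcal M=-1$. Let $\tau\downarrow0$, and then let the fit of the chain tend to $s^*$. By (8) and continuity,
$$\frac{\mathrm d\hat p_{Nj}}{\mathrm dt}\ \longrightarrow\ \frac{\sigma'(0)}{\partial_{yy}\mathcal M}\ \ge\ \frac{\mathrm e^d}{8K^2}=\frac{\rho_K^{\lfloor N/2\rfloor-K}}{8K^2}.$$
All the datasets used are weak at $t=0$, so this bounds $S_\epsilon^{(K)}(N)$ from below. ∎
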